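\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,xcolor,mdframed,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\X}{\mathcal{X}}
\newcommand{\xh}{\hat{x}}
\newcommand{\xs}{x^\star}
\newcommand{\lsub}{\ell_{\mathrm{sub}}}
\newcommand{\lvi}{\ell_{\mathrm{VI}}}
\newcommand{\lpred}{\ell_{\mathrm{pred}}}

\title{A One-Variable Proof of the Loss Hierarchy\\ for Inverse Learning in Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fitting a game to observed play requires a measure of how far an
observation is from equilibrium. Feik, Pinson and Paccagnan showed that
the suboptimality loss lies between $\mu-L/2$ times the predictability
loss and the inverse variational inequality loss, where $\mu$ is the
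modulus of strong monotonicity and $L$ is the own-action smoothness
constant. We shorten their argument to an estimate of the slope of one
function on $[0,1]$. First, this slope gives both inequalities without
auxiliary lemmas. Second, it gives the affine and quadratic refinements
with no further expansion. Third, stopping the integration early replaces
$\mu-L/2$ by $\mu^2/(2L)$, which is always positive and which a Cournot
duopoly shows to be optimal.
\end{abstract}

\section{Introduction}

In markets and networks, an analyst usually sees what strategic agents
do but not what they value. Inverse game theory estimates their utilities
by minimizing a loss that vanishes when the observed actions form an
equilibrium. The predictability loss \cite{aswani} measures the error one
cares about, the squared distance to the predicted equilibrium, but leads
to bilevel programs. The inverse variational inequality (VI) loss
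\cite{bertsimas} is tractable, but sees only gradients at the
observation.

A third choice is the total gain from unilateral deviations. It goes back
to Nikaid\^o and Isoda \cite{ni}, and is used for inverse learning in
\cite{goktas,fpp}. For one agent, the three losses were ordered in
\cite[Prop.~2.5]{esfahani}. For games, this is the main theorem of Feik,
Pinson and Paccagnan \cite[Thm.~1]{fpp}, whose proof is the simplest we
know of. It applies the tangent inequality and the descent lemma to each
player, sums each family of inequalities, and then bounds the resulting
linear term by monotonicity.

Both halves have antecedents. The upper bound expresses the concavity of
the Nikaid\^o--Isoda function in the deviation, as noted in
\cite[Sec.~2.2]{latafat}. The constant $\mu-L/2$ occurs in the error
bound of Taji, Fukushima and Ibaraki \cite{taji} for the regularized gap
function of \cite{fukushima}. Testing a gap function only part of the way
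toward the solution is also a standard device; see, e.g., \cite{wu}.

\medskip
Here we sum over the players first and differentiate afterwards. The
hierarchy can then be read off from a single derivative. We make three
contributions.

\begin{mdframed}[hidealllines=true,backgroundcolor=blue!10]
\textbf{C1.} We prove \cite[Thm.~1]{fpp}, under its own hypotheses, from
one derivative formula and two chains of inequalities.
\end{mdframed}
\begin{mdframed}[hidealllines=true,backgroundcolor=blue!10]
\textbf{C2.} We obtain the affine and quadratic cases, which have
separate derivations in \cite{fpp}, by substituting into that formula.
\end{mdframed}
\begin{mdframed}[hidealllines=true,backgroundcolor=blue!10]
\textbf{C3.} We show that the same proof gives the optimal constant
$\mu^2/(2L)$, so the lower bound no longer needs $\mu>L/2$ to be
informative.
\end{mdframed}

The simplification is modest and is not a new mechanism. The proof in
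\cite{fpp} is already elementary, and we use each hypothesis for the same
purpose. Integrating a Lipschitz slope is also how the descent lemma is
proved \cite[Lemma~1.2.3]{nesterov}. What we save is that lemma as a
separate step, the two families of player-wise inequalities, and the
separate derivations of the special cases.

\section{Suboptimality Loss Along a Segment}

\subsection{Game Setup}

The hierarchy concerns one parameter $\theta$ and one observation
$(\xh^j,s^j,\X^j)$ at a time. We therefore fix them and omit $\theta$,
$s^j$ and $j$ from the notation. Player $i\in\{1,\dots,P\}$ has action
set $\X_i$ and utility $U_i$, and the observed profile is
$\xh\in\X=\X_1\times\dots\times\X_P$. All norms are Euclidean.

\begin{assumption}[Convex game]\label{ass}
Each $\X_i$ is a nonempty, compact and convex subset of a Euclidean
space. Each $U_i$ is continuous on $\X$, and is concave and
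differentiable in $x_i$.
\end{assumption}

The pseudo-gradient $F$ has blocks $F_i(x)=-\nabla_{x_i}U_i(x)$. By the
players' first-order conditions, the Nash equilibria are the profiles
$\xs\in\X$ with
\begin{equation}\label{eq:vi}
F(\xs)^\top(x-\xs)\ge0\qquad\forall x\in\X.
\end{equation}

\subsection{Measuring Equilibrium Error}

\begin{definition}[The three losses \cite{fpp}]
The suboptimality, inverse VI and predictability losses are
\begin{align*}
\lsub&=\sum_{i=1}^P\max_{y_i\in\X_i}
       \big[U_i(y_i,\xh_{-i})-U_i(\xh)\big],\\
\lvi&=\max_{y\in\X}F(\xh)^\top(\xh-y),\\
\lpred&=\min\big\{\|\xh-\xs\|^2:\ \xs\in\X
       \text{ satisfies \eqref{eq:vi}}\big\}.
\end{align*}
\end{definition}

As in \cite{fpp}, the definition of $\lpred$ presupposes an equilibrium.
Under Assumption~\ref{ass} one exists \cite[Thm.~1]{rosen}, and the
equilibria form a compact set by continuity of the utilities, so the
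minimum is attained.

\subsection{Relation Between the Losses}

The case $\tau=1$ of the following statement is \cite[Thm.~1]{fpp}.

\begin{theorem}[Loss hierarchy]\label{thm}
Under Assumption~\ref{ass}, let each $F_i$ be $L$-Lipschitz in $x_i$, and
let $F$ be $\mu$-strongly monotone, that is,
\[
\big(F(x)-F(x')\big)^\top(x-x')\ge\mu\|x-x'\|^2
\quad\forall x,x'\in\X.
\]
Then, for every $\tau\in[0,1]$,
\[
\Big(\mu\tau-\tfrac{L}{2}\tau^2\Big)\lpred\;\le\;\lsub\;\le\;\lvi .
\]
\end{theorem}
\begin{proof}
See Appendix.
\end{proof}

The idea is to let each player move a fraction $t$ of the way toward a
target while the opponents stay at $\xh$, and to watch the total gain.
Its slope never exceeds $\lvi$. When the target is the equilibrium, the
slope is at least $(\mu-Lt)\lpred$. The constant $\mu-L/2$ is the
integral of $\mu-Lt$ over $[0,1]$, and it is better to stop where this
integrand changes sign.

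\begin{corollary}[Optimal constant]\label{cor:opt}
In the setting of Theorem~\ref{thm} with $\mu,L>0$,
\[
\frac{\mu^2}{2L}\,\lpred\;\le\;\lsub .
\]
\end{corollary}
\begin{proof}
See Appendix.
\end{proof}

This constant exceeds $\mu-L/2$ by $(L-\mu)^2/(2L)$, and
Section~\ref{sec:case} shows that it cannot be increased. We claim no
priority for the inequality itself, since the ingredients are classical
and the same loss is studied for strongly monotone games elsewhere, for
instance in \cite{ghosh}.

When the slope is constant or affine in $t$, it can be integrated
exactly. This recovers \cite[Cors.~1 and~2]{fpp}.

\begin{corollary}[Affine utilities]\label{cor:aff}
Under Assumption~\ref{ass}, let each $U_i(\cdot,\xh_{-i})$ be affine.
Then $\lsub=\lvi$. If $F$ is also $\mu$-strongly monotone, then
$\mu\,\lpred\le\lsub$.
\end{corollary}
\begin{proof}
See Appendix.
\end{proof}

\begin{corollary}[Quadratic games]\label{cor:quad}
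Under Assumption~\ref{ass}, let
\[
U_i(x)=q_i^\top x_i-\tfrac12x_i^\top Q_{ii}x_i
       -\sum_{r\ne i}x_i^\top Q_{ir}x_r
\]
with $Q_{ii}=Q_{ii}^\top\succeq0$. Write $H=[Q_{ir}]$, let $D$ be its
block-diagonal part, and set $S=(H+H^\top)/2$ and $M=S-D/2$. Then
\[
\lambda_{\min}(M)\,\lpred\;\le\;\lsub\;\le\;\lvi,
\]
and $\lambda_{\min}(M)\ge\mu-L/2$ for $\mu=\lambda_{\min}(S)$ and
$L=\lambda_{\max}(D)$.
\end{corollary}
\begin{proof}
See Appendix.
\end{proof}

\section{Case Study: Cournot Duopoly}\label{sec:case}

\subsection{Setup}

Fix $0<\mu\le L$. Two firms choose outputs in $[0,2]$ and earn
\[
U_i(x)=x_i\big(\alpha-\beta(x_1+x_2)\big)-\tfrac{\gamma}{2}x_i^2,
\]
where $\alpha=2L-\mu$, $\beta=L-\mu$ and $\gamma=2\mu-L$. Then
\[
F_i(x)=L(x_i-1)+(L-\mu)(x_{-i}-1).
\]
Each utility is thus concave and $L$-smooth in the own action. The
Jacobian of $F$ is symmetric with eigenvalues $\mu$ and $2L-\mu\ge\mu$,
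so $F$ is $\mu$-strongly monotone, and the unique equilibrium is $(1,1)$.

\subsection{Discussion}

At the observation $\xh=(2,0)$ we have $\lpred=2$ and
$F(\xh)=(\mu,-\mu)$. A firm that moves a distance $u\in[0,2]$ into its
interval gains $\mu u-Lu^2/2$, which is largest at $u=\mu/L$. Hence
\[
\lsub=\frac{\mu^2}{L}=\frac{\mu^2}{2L}\,\lpred,
\]
and Corollary~\ref{cor:opt} is tight for every pair $0<\mu\le L$. In the
textbook case $\gamma=0$, the constant $\mu-L/2$ vanishes, whereas the
optimal constant is $\beta/4$.

\section{Concluding Remarks}

The loss hierarchy of \cite{fpp} and its two refinements follow from the
slope of the total deviation gain along a segment. The argument also
identifies the best constant that depends only on $\mu$ and $L$. In
particular, the suboptimality loss controls the prediction error in every
smooth, strongly monotone convex game.

\begin{thebibliography}{99}
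\bibitem{aswani} A.~Aswani, Z.-J. Shen, and A.~Siddiq, ``Inverse
optimization with noisy data,'' \emph{Oper. Res.}, vol.~66,
pp.~870--892, 2018.
\bibitem{bertsimas} D.~Bertsimas, V.~Gupta, and I.~C. Paschalidis,
``Data-driven estimation in equilibrium using inverse optimization,''
\emph{Math. Program.}, vol.~153, pp.~595--633, 2015.
\bibitem{ni} H.~Nikaid\^o and K.~Isoda, ``Note on non-cooperative convex
games,'' \emph{Pacific J. Math.}, vol.~5, pp.~807--815, 1955.
\bibitem{goktas} D.~Goktas, A.~Greenwald, S.~Zhao, A.~Koppel, and
S.~Ganesh, ``Efficient inverse multiagent learning,'' arXiv:2502.14160,
2025.
\bibitem{fpp} A.~Feik, P.~Pinson, and D.~Paccagnan, ``Suboptimality loss
for inverse learning from imperfect equilibria,'' arXiv:2609.23200, 2026.
\bibitem{esfahani} P.~Mohajerin Esfahani, S.~Shafieezadeh-Abadeh, G.~A.
Hanasusanto, and D.~Kuhn, ``Data-driven inverse optimization with
imperfect information,'' \emph{Math. Program.}, vol.~167, pp.~191--234,
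2018. Numbering as in arXiv:1512.05489.
\bibitem{latafat} P.~Latafat, T.~Tatarenko, and A.~Bemporad, ``Correcting
best responses: Decision-dependent proximal point methods for monotone
games,'' arXiv:2612.21003, 2026.
\bibitem{taji} K.~Taji, M.~Fukushima, and T.~Ibaraki, ``A globally
convergent Newton method for solving strongly monotone variational
inequalities,'' \emph{Math. Program.}, vol.~58, pp.~369--383, 1993.
\bibitem{fukushima} M.~Fukushima, ``Equivalent differentiable
optimization problems and descent methods for asymmetric variational
inequality problems,'' \emph{Math. Program.}, vol.~53, pp.~99--110, 1992.
\bibitem{wu} J.~H. Wu, M.~Florian, and P.~Marcotte, ``A general descent
framework for the monotone variational inequality problem,''
\emph{Math. Program.}, vol.~61, pp.~281--300, 1993.
\bibitem{nesterov} Y.~Nesterov, \emph{Introductory Lectures on Convex
Optimization}. Kluwer, 2004.
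\bibitem{rosen} J.~B. Rosen, ``Existence and uniqueness of equilibrium
points for concave $n$-person games,'' \emph{Econometrica}, vol.~33,
pp.~520--534, 1965.
\bibitem{ghosh} A.~Ghosh, ``Continuous best-response dynamics in concave
games,'' arXiv:2612.39751, 2026.
\end{thebibliography}

\appendix

\begin{proof}[Proof of Theorem~\ref{thm}]
For $y\in\X$ and $d=\xh-y$, define on $[0,1]$
\[
h(t)=\sum_i\big[U_i(\xh_i-td_i,\xh_{-i})-U_i(\xh)\big].
\]
These deviations are feasible, so $h\le\lsub$. Also $h(0)=0$, and
\begin{equation}\label{eq:slope}
h'(t)=\sum_iF_i(\xh_i-td_i,\xh_{-i})^\top d_i .
\end{equation}

\noindent\emph{Upper bound.} Let $y$ consist of best responses to $\xh$.
As $h$ is concave,
\[
\lsub=h(1)\le h'(0)=F(\xh)^\top d\le\lvi .
\]

\noindent\emph{Lower bound.} Let $y=\xs$ attain $\lpred=\|d\|^2$. The
Lipschitz condition, strong monotonicity and \eqref{eq:vi} give, in turn,
\begin{align*}
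h'(t)&\ge F(\xh)^\top d-Lt\|d\|^2\\
     &\ge F(\xs)^\top d+(\mu-Lt)\|d\|^2
      \;\ge\;(\mu-Lt)\,\lpred .
\end{align*}
Integrate over $[0,\tau]$ and use $h(\tau)\le\lsub$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:opt}]
If $\X$ is a single point, both losses vanish. Otherwise, take
$x\ne x'$ in $\X$ that differ only in block $i$. Then
\[
\mu\|x-x'\|^2\le\big(F_i(x)-F_i(x')\big)^\top(x_i-x_i')
\le L\|x-x'\|^2 .
\]
So $\mu\le L$, and Theorem~\ref{thm} applies with $\tau=\mu/L$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:aff}]
The slope \eqref{eq:slope} is constant, so $h(1)=F(\xh)^\top(\xh-y)$ for
every $y\in\X$. Maximizing over $y$ gives $\lsub=\lvi$. For the same
reason, the lower-bound chain above holds with $L=0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:quad}]
The upper bound above used only Assumption~\ref{ass}. For the lower
bound, let $y=\xs$ attain $\lpred$. Since $F(\xh)=F(\xs)+Hd$,
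\eqref{eq:slope} and \eqref{eq:vi} give
\[
h'(t)=F(\xs)^\top d+d^\top(H-tD)d\ge d^\top(S-tD)d .
\]
Thus $\lsub\ge h(1)\ge d^\top Md\ge\lambda_{\min}(M)\lpred$. Finally,
$S\succeq\mu I$ and $D\preceq LI$ imply $M\succeq(\mu-L/2)I$.
\end{proof}

\end{document}
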